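# The Best Exact Penalty Exponent for Smooth Finite-Scenario Programs with Multivariate Second Order Stochastic Dominance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns exact penalization of convex programs with multivariate second order stochastic dominance constraints when Slater's condition may fail. There are finitely many scenarios, and the outcome functions are concave and infinitely differentiable. The decision set is a polytope or, more generally, a compact convex set satisfying a regularity assumption. For each such problem we find all $\theta\in(0,1]$ for which the $\theta$-th power of the $L_\infty$ constraint violation is an exact penalty. They are the numbers $\theta\le 1/q$, where $q$ is $1$, an even integer or $\infty$, and $q$ is determined by derivatives at any one optimal solution. If $q$ is finite, and the objective and the inequalities defining the decision set are also smooth, then relaxing the dominance constraints by $\varepsilon$ lowers the optimal value by $(\lambda+o(1))\varepsilon^{1/q}$. The constant $\lambda$ is given by convex polynomial programs and is the threshold for local exactness. For polynomial outcomes on a polytope we list all possible values of $q$.

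**AMS Classification:** 90C15, 90C25 and 90C31

**Keywords:** Multivariate stochastic dominance, exact penalty, Slater constraint qualification, error bound, facial reduction

## 1 Introduction

A stochastic dominance constraint requires a random outcome to be at least as good as a benchmark for every risk averse decision maker. Dentcheva and Ruszczyński brought such constraints into optimization [5]. They later treated vector outcomes by comparing all nonnegative weighted sums of the criteria [6]. For finite distributions, Homem-de-Mello and Mehrotra [9] showed that finitely many weights suffice.

Sun et al. [17] proved that, under a Slater constraint qualification (SCQ), the largest violation of a scalar dominance constraint is an exact penalty. Meskarian, Fliege and Xu [13, Theorems 2.1 and 2.2] did the same for vector outcomes and estimated the penalty parameter from above. Their SCQ is a real restriction, since it requires a decision that still dominates the benchmark after all its outcomes have been lowered by a positive constant. It fails, for example, if the benchmark attains the best possible expected value of one criterion.

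Without a constraint qualification, the violation may have to be raised to a power $\theta<1$. For analytic data some power works, by Łojasiewicz's inequality [12, 19]. Explicit powers follow from the error bounds of Wang and Pang [18] for convex quadratics and of Borwein, Li and Yao [2] for convex polynomials. Recently the exponent $1/d^n$ was established for convex polynomials of degree $d$ in $n$ variables, and it is tight in the worst case [7]. Optimal error bounds for $p$-cones are given in [11], and subdifferential criteria for a Hölder bound of prescribed order in [10]. In the converse direction, exactness for $\theta=1$ amounts to the existence of Lagrange multipliers [1, 4], and Yang and Meng [20] derived multipliers from exactness for $\theta>1/2$. To our knowledge, the best exponent of a given smooth convex program has not been determined, with or without dominance constraints.

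We determine it for finitely many scenarios, $C^\infty$ concave outcomes and the compact decision sets of Assumption 2.1. No qualification is imposed on the dominance constraints.

- Theorem 2.1 replaces the SCQ by a necessary and sufficient condition for every $\theta\in(0,1]$. The penalty is exact if and only if $\theta\le1/q^*$, where the *order* $q^*$ is read from a sequence of polyhedral cones. The order is $1$, even or infinite. Thus the best exponent is never $1/3$ or $2/5$, for instance.

- Theorem 2.2 gives the leading term of the perturbed optimal value, and hence the threshold parameter for local exactness, when $q^*<\infty$ and the objective and the description of the decision set are smooth. Corollary 2.1 then gives the precise rate at which the scheme of [13] converges when it is not exact.

- For analytic data, Theorem 3.1 computes from any feasible point the best exponent that serves all objectives. For polynomial outcomes on a polytope, Theorem 3.2 lists the orders that occur. Under the joint concavity in decision and random parameter assumed in [13], it also bounds them by a number depending only on the degree and the number of criteria.

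The cones are a graded form of facial reduction [3] and of the degree of singularity of [18]. The weighted Taylor expansions adapt Schulz's normal form for convex functions of finite type [16], with flat directions allowed. The proofs of Theorems 2.1 and 2.2 apply to any finite system of smooth convex inequalities.

Section 2 states the problem and proves the main results. Section 3 discusses how the order is computed, Section 4 contains examples, and Section 5 concludes. Two lemmas on Taylor expansions are proved in the Appendix.

## 2 Problem formulation

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{dist}$ for the corresponding distance, $\operatorname{ri}$ for relative interior and $t_+=\max\{t,0\}$. The letters $c$ and $C$ denote positive constants that may change from line to line. We use Hoffman's bound [8]: if $D=\{x:Bx\le b\}$ is nonempty, then $\operatorname{dist}(x,D)\le C\|(Bx-b)_+\|$ for all $x$.

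Let $\xi$ take the values $\xi^1,\dots,\xi^N$ with probabilities $p_i>0$, and let $S$ be the unit simplex of $\mathbb R^m$. The problem is

$$
\min_{x\in X}\ \phi(x):=\sum_{i=1}^Np_if(x,\xi^i)\quad\text{s.t.}\quad \nu^TG(x,\xi)\succeq_{(2)}\nu^TY(\xi),\ \ \forall\nu\in S,\tag{2.1}
$$

where $X\subset\mathbb R^n$, and $G$ and $Y$ take values in $\mathbb R^m$. Here $Z\succeq_{(2)}Z'$ means that $\mathbb E(t-Z)_+\le\mathbb E(t-Z')_+$ for all real $t$. It suffices to test the values $t$ taken by $Z'$ [5, Proposition 3.2]. Put $\eta_j=Y(\xi^j)$, $\gamma_j(\nu)=\sum_ip_i(\nu^T\eta_j-\nu^T\eta_i)_+$ and

$$
r(x):=\max_{1\le j\le N}\max_{\nu\in S}\Big(\sum_{i=1}^Np_i\big(\nu^T\eta_j-\nu^TG(x,\xi^i)\big)_+-\gamma_j(\nu)\Big)_+ .\tag{2.2}
$$

The feasible set is then $\mathcal F=\{x\in X:r(x)=0\}$. For $\theta\in(0,1]$ consider

$$
\min_{x\in X}\ \phi(x)+\rho\,r(x)^\theta .\tag{2.3}
$$

The case $\theta=1$ is the scheme (2.22)–(2.23) of [13]. We call $r^\theta$ *exact* if (2.1) and (2.3) have the same optimal solutions for all sufficiently large $\rho$.

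**Assumption 2.1**

*(a) $X=\{x\in X_0:h_l(x)\le0,\ l=1,\dots,l_0\}$ is compact, where $X_0$ is closed and convex and the $h_l$ are convex and $C^\infty$ on $\mathbb R^n$. At some $\hat x\in X$ all non-affine $h_l$ are negative. Moreover, $\mathcal F\cap\operatorname{int}X_0\ne\emptyset$.*

*(b) On an open convex set $U\supset X$, the function $\phi$ is finite and convex, and the components $G_k(\cdot,\xi^i)$ are concave and $C^\infty$.*

Part (a) holds for every feasible problem on a polytope, with $X_0=\mathbb R^n$. It also holds for every compact convex $X$ whose relative interior meets $\mathcal F$, and so under the SCQ. To see this, let affine functions $h_l$ describe the affine hull of $X$, and let $X_0$ be $X$ plus the subspace orthogonal to that hull. The objective need not be differentiable.

Define

$$
v(\varepsilon):=\min\{\phi(x):x\in X,\ r(x)\le\varepsilon\},\qquad\Delta(\varepsilon):=v(0)-v(\varepsilon).
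$$

The usual link between exactness and calmness [4] reads

$$
r^\theta\text{ is exact}\iff\Delta(\varepsilon)\le C\varepsilon^\theta\text{ for some }C\text{ and all }\varepsilon\ge0.\tag{2.4}
$$

Indeed, exactness gives $\phi+\rho r^\theta\ge v(0)$ on $X$, and hence the bound with $C=\rho$. Conversely, the bound gives $\phi+Cr^\theta\ge v(0)$ on $X$, so no infeasible point solves (2.3) when $\rho>C$.

We next write $r$ as a finite maximum, combining the subset representation used in [13, 17] with the vertex argument of [9]. For each $j$, the equations $\nu^T(\eta_j-\eta_i)=0$ cut $S$ into finitely many polytopes. Let $V_j$ be the set of their vertices. For $a=(j,\nu,J)$ with $\nu\in V_j$ and $\emptyset\ne J\subset\{1,\dots,N\}$, put

$$
g_a(x):=\sum_{i\in J}p_i\nu^T\big(\eta_j-G(x,\xi^i)\big)-\gamma_j(\nu).
$$

**Lemma 2.1** *We have $r=\max\{0,\max_ag_a\}$.*

**Proof.** A sum of positive parts is the maximum of the partial sums over all subsets $J$. In (2.2) the empty set contributes $-\gamma_j(\nu)\le0$ and can be dropped. For fixed $j$, $J$ and $x$, the resulting expression is linear in $\nu$ on each polytope, so it attains its maximum on $V_j$. ∎

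We call these functions the *dominance pieces* and the $h_l$ the *side pieces*, and we denote pieces of both kinds by $g_a$. A piece is *active* at a point if it vanishes there. The SCQ of [13] says that all dominance pieces are negative at some point of $X$.

### 2.1 A sequence of polyhedral cones

Let $R\ge0$ be convex and $C^\infty$ near $0\in\mathbb R^n$, with $R(0)=0$. For integers $e\ge0$ put

$$
E^e:=\{u:R(tu)=O(|t|^{e+1})\text{ as }t\to0\},\qquad E^\infty:=\bigcap_eE^e .
$$

Thus $E^0=E^1=\mathbb R^n$. The next two lemmas are proved in the Appendix.

**Lemma 2.2** *Let $b_1,\dots,b_n$ be a basis, let $w_1,\dots,w_n\ge0$ and let $\sigma>0$. Suppose that $R(tb_i)=O(|t|^{\sigma/w_i})$ if $w_i>0$, and that $b_i\in E^\infty$ if $w_i=0$. For $y=\sum_{w_i>0}y_ib_i$ put $D_\varepsilon y=\sum_{w_i>0}\varepsilon^{w_i}y_ib_i$. Then, as $\varepsilon\downarrow0$, $\varepsilon^{-\sigma}R(D_\varepsilon y)$ converges uniformly on bounded sets to a convex polynomial $P\ge0$ with $P(0)=0$. Moreover,*

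$$
R(D_\varepsilon y+z)\ge R(D_\varepsilon y)-C\varepsilon^\sigma\|z\|\tag{2.5}
$$

*for $y$ in a bounded set, small $\varepsilon$ and small $z\in\operatorname{span}\{b_i:w_i=0\}$.*

**Lemma 2.3** *Each $E^e$ is a linear subspace, and $E^e=E^{e-1}$ for odd $e$. For each $e\ge1$ we have $\operatorname{dist}(u,E^e)\le CR(u)^{1/e}$ for all $u$ near $0$.*

Let $x_0\in X$, and let $(g_a)_{a\in A}$ be any finite family of convex $C^\infty$ functions on $U$ that vanish at $x_0$. Write

$$
g_a(x_0+u)=\ell_a(u)+R_a(u),\qquad\ell_a(u)=\nabla g_a(x_0)^Tu,
$$

and let $E_a^e$ be the subspaces belonging to $R_a$.

**Definition 2.1** *Put $T_1:=\{u:\ell_a(u)\le0,\ \forall a\in A\}$ and, for $q\ge2$,*

$$
T_q:=T_1\cap\bigcap\big\{E_a^e:\ a\in A,\ s\ge1,\ e\ge2,\ se\le q,\ \ell_a\equiv0\text{ on }T_s\big\}.
$$

*The level of $g_a$ is $q_a:=\min\{s:\ell_a\equiv0\text{ on }T_s\}$, where $\min\emptyset=\infty$.*

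In words, once the linear part of a constraint vanishes on $T_s$, its derivatives of order $e$ enter at stage $se$. The $T_q$ are decreasing polyhedral cones. Each is the intersection of its predecessor with a subspace, so every change lowers the dimension. Hence $T_q$ equals a fixed cone $T_\infty$ for large $q$.

Since $\ell_a\le0$ on $T_s$,

$$
\ell_a<0\ \text{ on }\operatorname{ri}T_s\qquad\text{if }s<q_a.\tag{2.6}
$$

If $q_a<\infty$, then $T_s\subset E_a^{\lfloor s/q_a\rfloor}$ and $\lfloor s/q_a\rfloor+1\ge(s+1)/q_a$. Therefore

$$
R_a(tu)=O\big(|t|^{\max\{2,(s+1)/q_a\}}\big)\qquad\text{for }u\in\operatorname{span}T_s,\tag{2.7}
$$

and in particular $\operatorname{span}T_\infty\subset E_a^\infty$.

The two estimates below match each other, and this is why the best exponent is the reciprocal of an integer.

**Proposition 2.1** *Let $g=\max\{0,\max_{a\in A}g_a\}$ and let $q\ge1$ be an integer.*

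*(i) $\operatorname{dist}(x-x_0,T_q)\le Cg(x)^{1/q}$ for all $x\in X$.*

*(ii) For each $u\in\operatorname{ri}T_q$ there is a curve $x(t)=x_0+tu+o(t)$ with $g(x(t))=O(t^{q+1})$ as $t\downarrow0$.*

**Proof.** Part (i). The set $T_q$ is a cone, $X$ is bounded, and $g(x_0+\tau(x-x_0))\le\tau g(x)$ for $\tau\in[0,1]$. It therefore suffices to treat small $u=x-x_0$, with $\varepsilon:=g(x)\le1$.

We use induction on $q$. By convexity $\ell_a(u)\le\varepsilon$ for all $a$, so Hoffman's bound settles $q=1$. Now suppose that $\ell_a\equiv0$ on $T_s$, $e\ge2$ and $se\le q$. Since $s<q$, the induction hypothesis gives $|\ell_a(u)|\le C\varepsilon^{1/s}$. Hence

$$
R_a(u)=g_a(x)-\ell_a(u)\le C\varepsilon^{1/s},
$$

and Lemma 2.3 yields $\operatorname{dist}(u,E_a^e)\le C\varepsilon^{1/(se)}\le C\varepsilon^{1/q}$. Thus $u$ violates each linear relation defining $T_q$ by at most $C\varepsilon^{1/q}$. Hoffman's bound completes the induction.

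Part (ii). Choose $u_s\in\operatorname{ri}T_s$ for $s<q$, put $u_q=u$, and define

$$
z(\varepsilon):=\tau\sum_{s=1}^q\varepsilon^{1/(s+1)}u_s,
$$

where $\tau\in(0,1]$ will be fixed below. With $t=\tau\varepsilon^{1/(q+1)}$ we have $z(\varepsilon)=tu+o(t)$.

If $q_a>q$, then $\ell_a(u)<0$ by (2.6), so $g_a(x_0+z(\varepsilon))<0$ for small $\varepsilon$.

If $q_a\le q$, convexity and (2.7) give, for small $\varepsilon$,

$$
R_a(z(\varepsilon))\le\frac1q\sum_{s=1}^qR_a\big(q\tau\varepsilon^{1/(s+1)}u_s\big)\le C\tau^2\varepsilon^{1/q_a},
$$

with $C$ independent of $\tau$. Also $\ell_a(u_s)\le0$ for every $s$. For $q_a=1$ we obtain $g_a(x_0+z(\varepsilon))\le C\varepsilon$. For $2\le q_a\le q$ we keep the linear term with $s=q_a-1$ and obtain

$$
g_a(x_0+z(\varepsilon))\le\tau\varepsilon^{1/q_a}\big(\ell_a(u_{q_a-1})+C\tau\big).
$$

By (2.6), one small $\tau$ makes this negative for all such $a$. Hence $g(x_0+z(\varepsilon))=O(\varepsilon)=O(t^{q+1})$. ∎

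### 2.2 Exact penalization with powers of the $L_\infty$-norm

For $x_0\in\mathcal F$, apply Definition 2.1 to the pieces active at $x_0$. Then $g\le r$ on $X$, so $\mathcal F-x_0\subset T_\infty$ by Proposition 2.1(i).

Let $K$ be the closure of the cone generated by $X_0-x_0$. If $u\in\operatorname{int}K$, every curve $x_0+tu+o(t)$ lies in $\operatorname{int}X_0$ for small $t>0$. A point of $\mathcal F\cap\operatorname{int}X_0$ provides a vector $w\in T_\infty\cap\operatorname{int}K$. To any element of $K\cap T_q$ we can add a small multiple of $w$, and then a smaller multiple of a vector in $\operatorname{ri}T_q$. This shows that

$$
\operatorname{int}K\cap\operatorname{ri}T_q\ \text{ is dense in }\ K\cap T_q.\tag{2.8}
$$

**Theorem 2.1** *Let Assumption 2.1 hold. Form $K$ and the cones $T_q$ at any optimal solution $x^*$ of (2.1), and define the order*

$$
q^*:=\min\{q\ge1:\ \phi'(x^*;u)\ge0\ \text{ for all }u\in K\cap T_q\},
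$$

*where $\phi'$ is the directional derivative, $\min\emptyset=\infty$ and $1/\infty=0$. Then*

*(i) for $\theta\in(0,1]$, the penalty $r^\theta$ is exact if and only if $\theta\le1/q^*$; in particular $q^*$ does not depend on $x^*$;*

*(ii) if $2\le q^*<\infty$, then $c\,\varepsilon^{1/q^*}\le\Delta(\varepsilon)\le C\varepsilon^{1/q^*}$ for all small $\varepsilon\ge0$;*

*(iii) $q^*$ is $1$, an even integer or $\infty$. It is finite if the active pieces of finite level are real analytic.*

**Proof.** Step 1. Suppose that $\phi'(x^*;\cdot)\ge0$ on $K\cap T_q$. We show that $\Delta(\varepsilon)\le C\varepsilon^{1/q}$ for all $\varepsilon\ge0$.

Let $K$ contain the closed ball of radius $\beta>0$ about $w$. For $x\in X$ put $u=x-x^*\in K$. By Proposition 2.1(i) there is $u'\in T_q$ with $\delta:=\|u'-u\|\le Cr(x)^{1/q}$. The vector $u''=u'+(\delta/\beta)w$ lies in $T_q$. It also lies in $K$, because $u''-u$ is within distance $\delta$ of $(\delta/\beta)w$ and so belongs to $K$. Since $\phi$ is convex and $\phi'(x^*;\cdot)$ is Lipschitz,

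$$
\phi(x)-v(0)\ge\phi'(x^*;u)\ge\phi'(x^*;u'')-C\delta\ge-Cr(x)^{1/q}.
$$

Step 2. Suppose that $\phi'(x^*;u)<0$ for some $u\in K\cap T_q$. We show that $\Delta(\varepsilon)\ge c\,\varepsilon^{1/(q+1)}$ for small $\varepsilon$.

By (2.8) we may take $u\in\operatorname{int}K\cap\operatorname{ri}T_q$. Let $x(t)$ be the curve of Proposition 2.1(ii). Inactive pieces stay negative near $x^*$, so every piece is at most $Ct^{q+1}$ at $x(t)$.

By Hoffman's bound, a displacement of size $O(t^{q+1})$ makes the affine side pieces nonpositive. Moving a further fraction $O(t^{q+1})$ of the way to $\hat x$, as in [14], makes all side pieces nonpositive. The corrected curve is still $x^*+tu+o(t)$, so it lies in $X_0$, and hence in $X$. Along it $r\le Ct^{q+1}$ and $\phi\le v(0)-ct$ for small $t$. This proves the claim.

Parts (i) and (ii). If $q^*<\infty$, apply Step 1 with $q=q^*$. If also $q^*\ge2$, apply Step 2 with $q=q^*-1$. If $q^*=\infty$, apply Step 2 with every $q$. In each case (2.4) gives the conclusion.

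Part (iii). Let $q\ge3$ be odd and $q=se$ with $e\ge2$. Then $e\ge3$ is odd, so $E_a^e=E_a^{e-1}$. Every condition introduced at stage $q$ was therefore already imposed at stage $s(e-1)$. Thus $T_q=T_{q-1}$ and $q^*\ne q$.

For the last assertion let $u\in\operatorname{int}K\cap\operatorname{ri}T_\infty$. If $q_a=\infty$, then $\ell_a(u)<0$. If $q_a<\infty$, then $\ell_a(u)=0$ and $u\in E_a^\infty$, so $g_a(x^*+tu)=0$ by analyticity. Hence $x^*+tu\in\mathcal F$ for small $t>0$, and $\phi'(x^*;u)\ge0$. By (2.8) this holds on all of $K\cap T_\infty$, so $q^*<\infty$. ∎

**Remark 1** Suppose that the SCQ holds. A suitable convex combination $\tilde x$ of a Slater point and $\hat x$ makes all pieces nonpositive and all non-affine pieces negative. Then $\tilde x-x^*\in T_1$, and $\ell_a(\tilde x-x^*)<0$ for every non-affine active piece. Affine pieces have $E_a^e=\mathbb R^n$. By induction $T_q=T_1$ for all $q$, and only affine pieces have finite level. Part (iii) now gives $q^*=1$.

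The proof uses higher derivatives only for pieces of finite level, so under the SCQ it needs only $C^1$ outcomes. For compact $X$ this recovers the exactness assertion of [13, Theorem 2.2].

### 2.3 The penalty parameter

In this subsection $\phi$ is $C^\infty$ and $X_0=\mathbb R^n$. Fix an optimal solution $x^*$ and add $g_0:=\phi-v(0)$ to the pieces active there. Let $\tilde T_s$ and $\tilde q_a$ be the cones and levels of this enlarged family.

Put $L_0=\mathbb R^n$ and $L_s=\operatorname{span}\tilde T_s$, and let $W_s$ be the orthogonal complement of $L_s$ in $L_{s-1}$. Only finitely many $W_s$ are nonzero, and their sum is $W:=L_\infty^\perp$. For $y\in W$ with components $y^{(s)}\in W_s$, put

$$
D_\varepsilon y:=\sum_s\varepsilon^{1/s}y^{(s)}.
$$

Let $\tilde q_a<\infty$. Since $W_s\subset L_{s-1}$, (2.7) gives $R_a(tb)=O(|t|^{s/\tilde q_a})$ for $b\in W_s$, the case $s=1$ being trivial. So Lemma 2.2 applies to $R_a$ with $\sigma=1/\tilde q_a$, weight $1/s$ on $W_s$ and weight $0$ on $L_\infty$. As $\ell_a$ vanishes on $L_{\tilde q_a}$, the limit

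$$
\hat g_a(y):=\lim_{\varepsilon\downarrow0}\varepsilon^{-1/\tilde q_a}g_a(x^*+D_\varepsilon y)=\ell_a\big(y^{(\tilde q_a)}\big)+P_a(y)
$$

exists and is a convex polynomial. Set $\beta_a=1$ for dominance pieces with $\tilde q_a=1$, and $\beta_a=0$ for all other pieces. The proof below shows that $\tilde q_0=q^*$. When this is finite, define

$$
\lambda(x^*):=\sup\big\{-\hat g_0(y):\ y\in W,\ \ \hat g_a(y)\le\beta_a\text{ for all }a\ne0\text{ with }\tilde q_a<\infty\big\}.\tag{2.9}
$$

**Theorem 2.2** *Let Assumption 2.1 hold with $X_0=\mathbb R^n$, let $\phi$ be $C^\infty$, and let $q^*<\infty$. Then*

$$
\lim_{\varepsilon\downarrow0}\varepsilon^{-1/q^*}\Delta(\varepsilon)=\lambda^*:=\max\{\lambda(x^*):x^*\text{ solves }(2.1)\}<\infty.\tag{2.10}
$$

*If $\rho>\lambda^*$, the solutions of (2.1) are exactly the minimizers of $\phi+\rho r^{1/q^*}$ over some neighbourhood in $X$ of the solution set. If $\rho<\lambda^*$, this fails for every such neighbourhood. For $q^*=1$ and $\rho>\lambda^*$, the neighbourhood can be taken to be $X$.*

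**Proof.** Step 1: $\tilde q_0=q^*$. Suppose that $\ell_0\equiv0$ on $\tilde T_s$. For $x\in X$ with $\phi(x)\le v(0)$, Proposition 2.1(i) for the enlarged family gives

$$
\phi(x)-v(0)\ge\ell_0(x-x^*)\ge-Cr(x)^{1/s}.
$$

Thus $r^{1/s}$ is exact, and $s\ge q^*$. Suppose instead that $\ell_0\not\equiv0$ on $\tilde T_s$. Then $\ell_0<0$ on $\operatorname{ri}\tilde T_s$. The curve of Proposition 2.1(ii), corrected as in Step 2 of the previous proof, gives $\Delta(\varepsilon)\ge c\,\varepsilon^{1/(s+1)}$. Hence $s<q^*$.

Step 2: the lower limit. Fix an optimal $x^*$. Call a feasible point of (2.9) *strict* if all constraints hold strictly, except possibly those of affine side pieces of level $1$.

We first construct a strict point. Let $\hat y^{(1)}$ be the $W_1$-component of $\hat x-x^*$. For $s\ge2$, let $\hat y^{(s)}$ be the $W_s$-component of a vector in $\operatorname{ri}\tilde T_{s-1}$. If $\tilde q_a=s\ge2$, then $\ell_a(\hat y^{(s)})<0$ by (2.6). For a side piece of level $1$,

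$$
\ell_a(\hat y^{(1)})=\ell_a(\hat x-x^*)\le g_a(\hat x)\le0,
$$

and the last inequality is strict unless the piece is affine, in which case $P_a=0$. The remaining constraints have $\beta_a=1$. Since $P_a(\tau\hat y)=O(\tau^2)$, the point $\tau\hat y$ is strict for small $\tau>0$. By convexity, the supremum in (2.9) may be taken over strict points.

Let $y$ be strict. Choose $z\in\operatorname{ri}\tilde T_\infty$ and $\delta>0$ such that $\delta<1/s$ whenever $W_s\ne\{0\}$. Put

$$
x_\varepsilon:=x^*+D_\varepsilon y+\varepsilon^\delta z .
$$

If $\tilde q_a=\infty$, then $g_a(x_\varepsilon)=\varepsilon^\delta(\ell_a(z)+o(1))$, which is negative for small $\varepsilon$. If $\tilde q_a<\infty$, then $\ell_a(z)=0$ and, for $\tau\in(0,1)$,

$$
R_a(x_\varepsilon-x^*)\le(1-\tau)R_a\Big(\frac{D_\varepsilon y}{1-\tau}\Big)+\tau R_a\Big(\frac{\varepsilon^\delta z}{\tau}\Big).
$$

The last term vanishes faster than every power of $\varepsilon$, because $z\in E_a^\infty$. Letting $\varepsilon\downarrow0$ and then $\tau\downarrow0$ gives

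$$
\limsup_{\varepsilon\downarrow0}\varepsilon^{-1/\tilde q_a}g_a(x_\varepsilon)\le\hat g_a(y).
$$

For an affine side piece of level $1$ we have exactly $g_a(x_\varepsilon)=\varepsilon\hat g_a(y)\le0$. Inactive pieces stay negative. Hence $x_\varepsilon\in X$ and $r(x_\varepsilon)\le\varepsilon$ for small $\varepsilon$. Taking $a=0$, and then the supremum over $y$, we obtain $\liminf\varepsilon^{-1/q^*}\Delta(\varepsilon)\ge\lambda(x^*)$.

Step 3: the upper limit. It is finite by (2.4) and Theorem 2.1. Take a sequence $\varepsilon\downarrow0$ that realizes it, and points $x_\varepsilon$ attaining $v(\varepsilon)$. Along a subsequence, $x_\varepsilon$ converges to an optimal solution $x^*$. Carry out the construction at this $x^*$.

All members of the enlarged family are at most $\varepsilon$ at $x_\varepsilon$. Proposition 2.1(i) gives $\operatorname{dist}(x_\varepsilon-x^*,L_s)\le C\varepsilon^{1/s}$ for each $s$. Therefore

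$$
x_\varepsilon-x^*=D_\varepsilon y_\varepsilon+z_\varepsilon,
$$

with $y_\varepsilon\in W$ bounded, $z_\varepsilon\in L_\infty$ and $z_\varepsilon\to0$. We may assume that $y_\varepsilon\to y$. By (2.5) and the uniform convergence in Lemma 2.2,

$$
\hat g_a(y)\le\liminf\varepsilon^{-1/\tilde q_a}g_a(x_\varepsilon)\qquad\text{whenever }\tilde q_a<\infty .
$$

At $x_\varepsilon$ the dominance pieces are at most $\varepsilon$ and the side pieces are at most $0$. So $y$ is feasible in (2.9). Since $g_0(x_\varepsilon)=-\Delta(\varepsilon)$, the upper limit is at most $-\hat g_0(y)\le\lambda(x^*)$. Together with Step 2 this proves (2.10), including attainment of the maximum.

Step 4: the threshold. If $\rho>\lambda^*$, then $\phi(x)+\rho r(x)^{1/q^*}>v(0)$ whenever $x\in X$ and $r(x)$ is positive and small enough. If $\rho<\lambda^*$, the points attaining $v(\varepsilon)$ have penalized value below $v(0)$ for small $\varepsilon$, and they approach the solution set. Finally, $\Delta$ is concave with $\Delta(0)=0$. For $q^*=1$ this gives $\Delta(\varepsilon)\le\lambda^*\varepsilon$ for all $\varepsilon$. ∎

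For $q^*=1$ this threshold is classical [1, 4]. For larger orders the theorem also describes the convex scheme of [13].

**Corollary 2.1** *Under the assumptions of Theorem 2.2, let $q:=q^*\ge2$, and let $x_\rho$ solve (2.3) with $\theta=1$. Then, as $\rho\to\infty$,*

$$
r(x_\rho)\sim\Big(\frac{\lambda^*}{q\rho}\Big)^{q/(q-1)},\qquad v(0)-\phi(x_\rho)\sim q\,\rho\,r(x_\rho).
$$

**Proof.** We have $\lambda^*>0$ by Theorem 2.1(ii). The number $r(x_\rho)$ maximizes $\Delta(\varepsilon)-\rho\varepsilon$ over $\varepsilon\ge0$, and $\phi(x_\rho)=v(r(x_\rho))$. Substitute $\varepsilon=t\rho^{-q/(q-1)}$ and multiply by $\rho^{1/(q-1)}$. The resulting function of $t$ is at most $Ct^{1/q}-t$, and it converges to $\lambda^*t^{1/q}-t$ uniformly on bounded sets. Its maximizers therefore tend to the unique maximizer $t^*=(\lambda^*/q)^{q/(q-1)}$ of the limit. The second relation follows from (2.10) and $\lambda^*(t^*)^{1/q}=qt^*$. ∎

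## 3 Computing the order

The subspaces $E_a^e$ are found by linear algebra. On $E_a^{e-1}$, the form $D^eg_a(x_0)[u,\dots,u]$ is the limit of $e!\,R_a(tu)/t^e$ as $t\downarrow0$, for $e\ge2$. It is therefore convex and nonnegative, and its zero set is $E_a^e$. A finite convex function that is affine on a line is affine, with the same slope, on all parallel lines [15, Theorem 8.8]. So $u\in E_a^{e-1}$ lies in $E_a^e$ exactly when the derivative of this form along $u$ vanishes identically. That is a linear condition on $u$.

Deciding whether $\ell_a\equiv0$ on $T_s$ is a linear program. The number of pieces can be exponential in $N$, and we make no claim about running time.

### 3.1 An exponent for all objectives

The order is defined at an optimal solution, which is not known in advance. The next result needs only a feasible point, such as the current decision $\bar x$ when $Y=G(\bar x,\xi)$.

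**Theorem 3.1** *Let Assumption 2.1 hold, and let all $G_k(\cdot,\xi^i)$ and $h_l$ be real analytic. Form the cones at any $x_0\in\mathcal F$, and let $\bar q$ be the least $q$ with $T_q=T_\infty$. Then*

$$
\operatorname{dist}(x,\mathcal F)\le Cr(x)^{1/\bar q}\qquad\text{for all }x\in X.\tag{3.1}
$$

*Every convex objective on $U$ has order at most $\bar q$, and some linear objective has order $\bar q$. In particular $\bar q$ does not depend on $x_0$, and (3.1) holds for no exponent in $(1/\bar q,1]$.*

**Proof.** Let $L=\operatorname{span}T_\infty$. By analyticity along lines through $x_0$, the active pieces of finite level vanish on $(x_0+L)\cap U$. Take $u\in\operatorname{int}K\cap\operatorname{ri}T_\infty$. For small $t>0$, the point $\tilde x=x_0+tu$ lies in $\operatorname{int}X_0$, and all other pieces are negative there.

It suffices to prove (3.1) when $\delta:=r(x)^{1/\bar q}$ is small. Let $x'$ be the projection of $x$ on $x_0+L$. Proposition 2.1(i) gives $\|x-x'\|\le C\delta$, so all pieces are at most $C\delta$ at $x'$. Put $\tau=C'\delta$ with $C'$ a large constant. By convexity, all pieces are nonpositive at $x''=(1-\tau)x'+\tau\tilde x$. Also $x''\in X_0$, since it is a convex combination of $x$ and a point within distance $C/C'$ of $\tilde x$. Thus $x''\in\mathcal F$ and $\|x-x''\|=O(\delta)$, which proves (3.1).

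A convex objective is Lipschitz on $X$, so (3.1) gives $\Delta(\varepsilon)\le C\varepsilon^{1/\bar q}$. Hence $q^*\le\bar q$.

For the converse let $\bar q\ge2$. Write $T_\infty=T_{\bar q-1}\cap V$ with $V$ a subspace, and pick $u'\in T_{\bar q-1}\setminus V$. With $w$ as in Section 2.2 and small $\tau>0$, the vector $u=w+\tau u'$ lies in $K\cap T_{\bar q-1}$ but not in $V$. Choose a linear $\phi$ that vanishes on $V$ and has $\phi(u)<0$. It is constant on $\mathcal F\subset x_0+V$, so $x_0$ is optimal. Its order is $\bar q$ by definition. ∎

### 3.2 Polynomial outcomes

**Theorem 3.2** *Fix $n,m,N$ and an even $d\ge2$. Consider feasible problems (2.1) in which $X$ is a polytope, $\phi$ is convex on $\mathbb R^n$, and each $G_k(\cdot,\xi^i)$ is a concave polynomial of degree at most $d$.*

*(i) The orders that occur are exactly the products of at most $\min\{n,mN\}$ even integers from $[2,d]$, the empty product being $1$.*

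*(ii) Suppose in addition that each $G_k$ is the sum of a function affine in $x$ and a function that is finite and jointly concave in $(x,\xi)$ on the whole space. Then $q^*\le d^{\min\{m,n\}}$ for every $N$, and this bound is attained.*

**Proof.** Take $X_0=\mathbb R^n$ and affine $h_l$. The order is finite by Theorem 2.1(iii).

Say that the piece $(j,\nu,J)$ *involves* the pair $\alpha=(i,k)$ if $i\in J$ and $\nu_k>0$. Let $E_\alpha^e$ be the subspaces belonging to the Taylor remainder of $-G_k(\cdot,\xi^i)$ at $x^*$. Let $q_\alpha$ be the least level of an active piece involving $\alpha$. Remainders are nonnegative, so $E_a^e$ is the intersection of the $E_\alpha^e$ over the pairs involved in $a$. Hence

$$
T_q=T_1\cap\bigcap\{E_\alpha^e:\ e\ge2,\ q_\alpha e\le q\}.
$$

Call $q\ge2$ a *jump* if $T_q\ne T_{q-1}$. There are at most $n$ jumps. The order, and every finite $q_\alpha$, is either $1$ or a jump.

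Part (i). If $q$ is a jump, then $q=q_\alpha e$ for some $\alpha$ and $e\ge2$ with $T_{q-1}\not\subset E_\alpha^e$. Since $T_{q-1}\subset E_\alpha^{e-1}$, we have $E_\alpha^e\ne E_\alpha^{e-1}$. So $e$ is even and $e\le d$.

Start with $q=q^*$, and repeat with $q_\alpha$ in place of $q$ until $1$ is reached. The values decrease strictly, so the jumps used are distinct, and so are the pairs. There are thus at most $\min\{n,mN\}$ factors. Example 4.2 realizes every nonempty product, and a constant objective has order $1$.

Part (ii). A vector $u$ lies in $E^d_{(i,k)}$ exactly when $G_k(x^*+tu,\xi^i)$ is affine in $t\in\mathbb R$. By joint concavity and the fact on parallel lines quoted above, this subspace does not depend on $i$. It is contained in $E^e_{(i,k)}$ for all $i$ and $e$.

Put $s_k=\min_iq_{(i,k)}$. If $s_k$ is finite, it follows that $T_{s_kd}\subset E^e_{(i,k)}$ for all $i$ and $e$. A jump $q$ produced by a pair $(i,k)$ as in Part (i) therefore satisfies $s_k<q\le s_kd$.

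Start with $q=q^*$ and repeat with $s_k$ in place of $q$. The jumps used are distinct, and so are the criteria $k$. This gives the bound. It is attained in Example 4.2 with one scenario and all $e_l=d$. There $G$ and $Y$ do not depend on $\xi$, so the same data serve for any $N$. ∎

## 4 Examples

### 4.1 An academic example

**Example 4.1** Let $m=1$, $N=2$, $p_1=p_2=1/2$, $X=[-1,1]^3$ and

$$
G(x,\xi^1)=-2(x_1^2+x_2^6),\qquad G(x,\xi^2)=10+2(x_1-x_3^2),\qquad Y=G(0,\xi).
$$

On $X$ we have $r=\max\{g_1,g_2\}$, where $g_1=x_1^2+x_2^6$ and $g_2=g_1+x_3^2-x_1$. At $x_0=0$,

$$
T_1=\{u_1\ge0\},\quad T_2=T_3=\{u_1=0\},\quad T_4=T_5=\{u_1=u_3=0\},\quad T_6=\{0\}.
$$

The objectives $x_1$, $-x_1$, $-x_3$ and $-x_2$ have orders $1$, $2$, $4$ and $6$ respectively. For comparison, the worst-case exponent $1/d^n$ is $1/216$.

For $\phi=-x_3$ we have $D_\varepsilon y=(\varepsilon^{1/2}y_1,\varepsilon^{1/6}y_2,\varepsilon^{1/4}y_3)$, and (2.9) becomes

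$$
\max\{y_3:\ y_1^2+y_2^6\le1,\ \ y_3^2\le y_1\}=1.
$$

So $\lambda^*=1$, and the scheme of [13] leaves a violation $r(x_\rho)\sim(4\rho)^{-4/3}$.

### 4.2 Problems of prescribed order

The following example places the familiar chain of powers (see [2, Example 3.1]) inside a dominance constraint.

**Example 4.2** Let $e_1,\dots,e_s\ge2$ be even, with $1\le s\le\min\{n,mN\}$. Take $X=[-1,1]^n$, $p_i=1/N$ and $\phi=-x_s$. Give the pair $(i,k)$ the number $l=(k-1)N+i$, and put

$$
(\pi_{ik},\mu_{ik})=\begin{cases}(x_1^{e_1},\,0),&l=1,\\ (x_l^{e_l},\,x_{l-1}),&2\le l\le s,\\ (0,\,s),&l>s.\end{cases}
$$

With $\mu_{0k}=0$, define

$$
Y_k(\xi^i)=Mi,\qquad G_k(x,\xi^i)=Mi-N(\pi_{ik}-\mu_{ik}+\mu_{i-1,k}),
$$

where $M$ exceeds every $|G_k-Y_k|$ on $X$. Let $c_j\in\mathbb R^m$ have components $c_{jk}=\sum_{i\le j}\pi_{ik}-\mu_{jk}$, so that $c_0=0$.

In (2.2), the terms with $i<j$ are positive and those with $i>j$ vanish. The expression in the outer parentheses is therefore $\max\{\nu^Tc_{j-1},\nu^Tc_j\}$, and $r=\max_{j,k}(c_{jk})_+$ on $X$.

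If $r(x)\le\varepsilon\le1$, induction on $l$ gives $|x_l|\le C\varepsilon^{1/(e_1\cdots e_l)}$ for $l\le s$. Conversely, take $x_l=s^{-1}\varepsilon^{1/(e_1\cdots e_l)}$ for $l\le s$. Then $x_1^{e_1}\le\varepsilon$, and $\sum_{l'\le l}x_{l'}^{e_{l'}}\le x_{l-1}$ for $2\le l\le s$. So $r(x)\le\varepsilon$. Thus $\Delta(\varepsilon)$ has exact order $\varepsilon^{1/(e_1\cdots e_s)}$, and $q^*=e_1\cdots e_s$.

### 4.3 The role of the assumptions

**Example 4.3** Let $n=m=1$, $Y=0$ and $\phi=-x$.

(a) Take $N=1$, $X=[-1,1]$ and $G=-|x|^\mu$ with $\mu>1$. The best exponent is $1/\mu$. So no fixed finite number of derivatives forces the order to be an integer.

(b) Take instead a concave $C^\infty$ function $G$ that is negative away from $0$ and has zero Taylor series at $0$. Then every $T_q$ is $\mathbb R$, and $q^*=\infty$.

(c) Take $X=[0,2]$ and $G=1-x\xi$, where $\xi\in[0,1]$ satisfies $P(\xi>1-t)=t^\mu$ for $t\in[0,1]$, with $\mu>0$. For $x\ge1$ the violation is

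$$
\mathbb E(x\xi-1)_+=\frac{(x-1)^{\mu+1}}{(\mu+1)x^{\mu}},
$$

so the best exponent is $1/(\mu+1)$. Thus integrality fails for continuous distributions, even with affine outcomes.

## 5 Conclusion

For finitely many scenarios, smooth concave outcomes and decision sets as in Assumption 2.1, a single order $q^*$ decides which powers of the $L_\infty$ violation are exact penalties. Slater's condition is one way of ensuring $q^*=1$. When the whole problem is smooth and $q^*$ is finite, convex polynomial programs give the threshold for local exactness and the convergence rate of the ordinary penalty scheme.

For $q^*\ge2$ we have not determined the least parameter giving global exactness, which is at least $\lambda^*$. The complexity of computing $q^*$ also remains open.

## 6 Appendix

**Proof of Lemma 2.2.** Use coordinates in the basis $(b_i)$, and give the monomial $\prod_iy_i^{k_i}$ the weight $\sum_ik_iw_i$. We first show that every monomial in the Taylor series of $R$ at $0$ has weight at least $\sigma$.

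Fix $\delta>0$, and let $w_i'$ equal $w_i$ if $w_i>0$ and $\delta$ otherwise. For each $y\in\mathbb R^n$, convexity and the hypotheses give

$$
0\le R\Big(\sum_i\varepsilon^{w_i'}y_ib_i\Big)\le\frac1n\sum_iR\big(n\varepsilon^{w_i'}y_ib_i\big)=O(\varepsilon^\sigma).
$$

Suppose that the least $w'$-weight of a monomial in the series is $\sigma'<\sigma$. Choose $y$ at which the sum of the terms of that weight is nonzero. By Taylor's formula, $R(\sum_i\varepsilon^{w_i'}y_ib_i)$ is then asymptotic to a nonzero multiple of $\varepsilon^{\sigma'}$, a contradiction. Letting $\delta\downarrow0$ for each fixed monomial proves the claim.

Now apply Taylor's formula at the point $D_\varepsilon y$, to an order so high that the remainder is $o(\varepsilon^\sigma)$ uniformly for bounded $y$. It shows that $\varepsilon^{-\sigma}R(D_\varepsilon y)$ converges, uniformly on bounded sets, to the sum $P$ of the terms of weight $\sigma$ that contain no variable of weight $0$. As a limit of nonnegative convex functions vanishing at $0$, $P$ has these properties too.

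If $w_i=0$, differentiation in the $i$-th variable does not change weights. So the Taylor monomials of $\partial_iR$ also have weight at least $\sigma$, and $\partial_iR(D_\varepsilon y)=O(\varepsilon^\sigma)$ uniformly for bounded $y$. The gradient inequality $R(D_\varepsilon y+z)\ge R(D_\varepsilon y)+\nabla R(D_\varepsilon y)^Tz$ now gives (2.5). ∎

**Proof of Lemma 2.3.** The set $E^e$ is closed under scalar multiplication. It is closed under addition because $0\le2R(t(u+u'))\le R(2tu)+R(2tu')$. If $u\in E^{e-1}$, then $R(tu)=\kappa t^e+O(|t|^{e+1})$ for some $\kappa$. For odd $e$, nonnegativity forces $\kappa=0$.

Choose a basis $(b_i)$ such that each $E^e$ is spanned by some of its members. Let $e_i\le\infty$ be the order of vanishing of $t\mapsto R(tb_i)$ at $0$. Then $E^e=\operatorname{span}\{b_i:e_i>e\}$. If all $e_i$ are infinite, there is nothing more to prove. Otherwise apply Lemma 2.2 with $\sigma=1$ and $w_i=1/e_i$. The limit satisfies $P(D_\varepsilon y)=\varepsilon P(y)$ for all $\varepsilon>0$.

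We claim that $P$ vanishes only at $0$. Its zero set is convex and contains $0$. A polynomial that vanishes on a convex set vanishes on its affine hull, so the zero set is a subspace. This subspace is invariant under the diagonal map $D_{1/2}$. If it were nonzero, it would contain an eigenvector $y$ of $D_{1/2}$, that is, a nonzero combination of basis vectors with one common finite value $e_i=e$. Then $R(ty)/t^e\to P(y)=0$ as $t\downarrow0$, so $y\in E^e$. This contradicts the choice of basis.

Put $Q(y)=\sum_{e_i<\infty}|y_i|^{e_i}$. By the claim, $P\ge2c>0$ on the compact set $\{Q=1\}$ in $\operatorname{span}\{b_i:e_i<\infty\}$. Write a small vector $u$ as $u'+z$, with $u'$ in this span and $z\in E^\infty$. If $u'\ne0$, then $u'=D_\varepsilon y$ with $\varepsilon=Q(u')$ and $Q(y)=1$. Lemma 2.2 gives

$$
R(u)\ge\big(2c-o(1)-C\|z\|\big)\,\varepsilon\ge c\,Q(u')
$$

for $u$ near $0$. The bound $R(u)\ge cQ(u')$ is trivial if $u'=0$. Finally, since $Q(u')\le1$,

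$$
\operatorname{dist}(u,E^e)\le C\sum_{e_i\le e}|u_i|\le CQ(u')^{1/e}\le CR(u)^{1/e}.\qquad∎
$$
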